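# Computing Zone Diagrams in Polynomial Time with Margin-Adaptive Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

In a zone diagram, each site receives the points that are at least as close to it as to the zones of all other sites. Asano, Matoušek and Tokuyama introduced these diagrams and left their efficient computation as a challenge. They could compute the diagram of two points in time polynomial in the number of bits of precision. For more sites, the natural iteration was known to converge, but with no bound on its speed. In this paper, we show that the zone diagram of $n$ points in the plane can be approximated to within $\epsilon$, up to a given distance from the sites, in time polynomial in the input length and $\log(1/\epsilon)$. We also show that the iteration converges geometrically on bounded sets, for arbitrary separated closed sites and with constants independent of the dimension. The analysis parallels an idea of Bhattacharjee and Chaudhuri from robust classification: the tolerance at a point should depend on its distance from the opposing class.

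## 1 Introduction

A zone diagram is a Voronoi diagram with a neutral area. We are given sites $P_1,\dots,P_n$ in Euclidean space, and we seek zones $Z_1,\dots,Z_n$ such that $Z_i$ consists of the points at least as close to $P_i$ as to $\bigcup_{j\ne i}Z_j$. For sites at positive distance from each other, there is exactly one solution [2, 7].

Computing it is another matter. The definition is circular, and already for two points the boundary is not algebraic [10]. For two points, Asano, Matoušek and Tokuyama [1] evaluate the boundary in time polynomial in the number of bits requested. For $n$ points in the plane, they show that applying the definition repeatedly converges to the diagram [2], and Reem [12] extends this to general sites. To our knowledge, no rate of convergence has been proved, and no polynomial-time algorithm is known for $n$ points.

The difficulty with rates is that the iteration does not contract Hausdorff distance. Moving one point slightly can tilt a bisector, which moves its distant parts by an arbitrary amount. A single error tolerance for all of space is therefore the wrong measure of progress.

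Bhattacharjee and Chaudhuri [3] identify a similar problem with a single robustness radius in classification. They give each point $x$ the region $V_x$ of points closer to $x$ than to the opposite class, and they measure convergence by tolerances that grow with the distance to that class. A zone is a union of such regions, with the rival zones as the opposite class.

In this work, we measure the error of the iteration in an adaptive way. We trace each error back to an error in an earlier round, and show that it can have grown only by moving to a point of larger margin. Once errors are divided by a suitable function of the margin, they decay geometrically.

A rate alone does not give a polynomial-time algorithm, since polygons and pixels need a power of $1/\epsilon$ pieces to describe a curved boundary. We next show that the iterates have short descriptions by piecewise polynomials, and that such descriptions can be found efficiently.

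Our results are the following, with the sites scaled to be at distance at least $4$ from each other.

1. For arbitrary closed sites in $\mathbb R^d$, $O(r^2+r\log(1/\epsilon))$ rounds give error $\epsilon$ up to distance $r$ from the sites (Theorem 5).
2. For $n$ points in the plane, $O(n^2\log(2r)+n\log(1/\epsilon))$ rounds suffice (Theorem 6).
3. For $n$ rational points in the plane, the diagram can be approximated in polynomial time in the bit model, with no general position assumption (Theorem 11).

We leave open the best dependence on $r$ and $n$, and whether there is a polynomial-time algorithm in higher dimensions.

## 2 Preliminaries

We work in Euclidean $\mathbb R^d$ and write $B(x,r)$ for a closed ball. The sites $P_1,\dots,P_n$, with $n\ge2$, are nonempty closed sets satisfying $\operatorname{dist}(P_i,P_j)\ge4$ for $i\neq j$. For a tuple $R=(R_1,\dots,R_n)$ with $R_j\supseteq P_j$, let $Y_i(R)=\bigcup_{j\ne i}R_j$.

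**Definition 1.** Fix a **cap** $M\in[1,\infty]$. The **region** of $p\in P_i$ against $R$ is
$$V_p(R)=\{x:\ |x-p|\le \min(M,\operatorname{dist}(x,Y_i(R)))\}.$$
Let $F(R)_i=\bigcup_{p\in P_i}V_p(R)$. The **zone diagram** $Z$ is the fixed point of $F$ for $M=\infty$.

Each region is closed and convex, because it is an intersection of half-spaces and possibly a ball. Each $F(R)_i$ is closed. Enlarging $R$ shrinks every region.

**The iteration.** Set $V_p^0=B(p,1)$, $R_i^t=\bigcup_{p\in P_i}V_p^t$ and $V_p^{t+1}=V_p(R^t)$. The target is
$$W_p=\{x:\ |x-p|\le\min(M,\operatorname{dist}(x,Y_i(Z)))\}.$$
For a point site $P_i=\{p\}$, this is $Z_i\cap B(p,M)$.

**Lemma 2.** For all $t$ and $p\in P_i$, we have $\operatorname{dist}(p,Y_i(R^t))\ge2$ and
$$B(p,1)=V_p^0\subseteq V_p^2\subseteq\dots\subseteq W_p\subseteq\dots\subseteq V_p^3\subseteq V_p^1 .$$
For any tuple $R$ containing the sites, $F^{t+3}(R)$ lies between $R^t$ and $R^{t+1}$.

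By the last statement, our rates apply to every such starting tuple, including the sites themselves, after a delay of three rounds.

We write $I_p^t$ for the smaller and $O_p^t$ for the larger of $V_p^t$ and $V_p^{t+1}$, and $I^t,O^t$ for the corresponding tuples of unions. The inner regions increase with $t$, the outer regions decrease, and
$$I_p^{t+1}=V_p(O^t),\qquad O_p^{t+1}=V_p(I^t). \tag{1}$$
For a unit vector $e$, the **radial function** is $L_p^t(e)=\sup\{\lambda: p+\lambda e\in V_p^t\}$. We define $L_p(e)$ in the same way from $W_p$.

## 3 Margin-Adaptive Convergence

We record each error together with the scale at which it occurs.

**Definition 3.** A **witness** at time $t$ is a triple $(t,p,b)$ with $b\in O_p^t\setminus I_p^t$. Its **margin** is $s=|b-p|$. Its **gap** is $\delta=|b-a|$, where $a$ is the last point of $I_p^t$ on the segment from $p$ to $b$.

The name reflects that a boundary point of a region, away from the cap, is as far from the rival regions as from $p$. Always $s>1$ and $0<\delta<s$. If $(t,p,b)$ is a witness, then so is $(t',p,b)$ for every $t'\le t$, with a gap at least as large.

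The following trade-off between gap and margin drives both of our rates.

**Lemma 4.** Let $(t,p,b)$ be a witness with $t\ge2$, margin $s$ and gap $\delta$. Suppose that $(t-2,p,b)$ has gap at most $3\delta/2$. Then there is a witness at time $t-1$ with margin $s'\le s-\delta/2$ and gap $\delta'$ such that
$$\log\frac{\delta'}{\delta}\ \ge\ \frac1{2s}-10\sqrt\gamma-2\gamma,\qquad\text{where }\gamma=\log\frac s{s'}.$$

**Theorem 5.** (General sites) Every witness at time $t$ satisfies
$$\delta\le\exp\Big(204s-\frac t{6s}\Big).$$

**Theorem 6.** (Planar point sites) There is an absolute constant $C$ such that, if the sites are $n$ points in $\mathbb R^2$, every witness at time $t$ satisfies
$$\delta\le 2s^{Cn}\exp\Big(-\frac t{Cn}\Big).$$

**Remarks:** Both bounds increase with $s$. Since $V_p^t$ and $W_p$ lie between $I_p^t$ and $O_p^t$, their values at $s=r$ also bound
$$\big|\min(L_p^t(e),r)-\min(L_p(e),r)\big|\qquad\text{for all }p,\ e\text{ and }r\ge1. \tag{2}$$
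This gives the round counts in the introduction. Theorem 6 is the one needed for polynomial time, because $r$ can be exponential in the input length.

The order $\log(1/\epsilon)$ cannot be improved. Take two points at distance $4$ and $M=\infty$. Along the segment joining them, symmetry and convexity give $L^{t+1}=(4-L^t)/2$, so the error at time $t$ is exactly $2^{-t}/3$.

### 3.1 Neighborhood Consistency

In [3], convergence is tested on regions shrunk by a factor $\kappa<1$. Theorem 5 gives an explicit guarantee of that form.

**Corollary 7.** Let $M=\infty$ and $0<\kappa<1$. Let $p\in P_i$ be at distance $\Delta_p$ from the union of the other sites. If $t\ge1230\,\Delta_p^2/(1-\kappa)^2$, then
$$\{x:\ |x-p|\le\kappa\operatorname{dist}(x,Y_i(Z))\}\subseteq I_p^t .$$

## 4 Computing Planar Zone Diagrams

In this section the sites are points $p_1,\dots,p_n\in\mathbb R^2$ and $M$ is finite. We abbreviate $V_{p_i}^t$, $L_{p_i}^t$ and $L_{p_i}$ to $V_i^t$, $L_i^t$ and $L_i$.

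### 4.1 Chains

A **contact element** of a convex body is a pair $(x,u)$ consisting of a boundary point and an outer unit normal there. Each piece of boundary at time $t+1$ is either part of the cap or is generated by contact elements from time $t$. Following this back leads to a circle or to a corner, which we regard as a circle of radius zero.

**Definition 8.** An open arc of $\partial V_i^t$, parametrized by its polar angle $\varphi$ about $p_i$, is a **chain of length $k$** if there are continuous injective maps $\varphi\mapsto(x_m,u_m)$, $0\le m\le k$, with the following properties.

1. Each $u_m$ is a unit vector, and $(x_k,u_k)$ is the unique contact element of $V_i^t$ at angle $\varphi$.
2. $x_0=z+r_0u_0$ for a fixed point $z$ and a fixed $r_0\ge0$. If $k=0$, then $z=p_i$.
3. For each $m\ge1$ there is a fixed site $q_m$, with $q_k=p_i$, such that $x_m$ is a boundary point of a fixed iterate of the region of $q_m$, with unique outer normal $u_m$. Moreover,
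$$x_m=x_{m-1}+s_mu_{m-1},\qquad s_m=|x_m-q_m|,\qquad u_m=\frac{x_{m-1}-q_m}{|x_{m-1}-q_m|}. \tag{3}$$

One might expect the number of chains to multiply in every round. In fact each contact element generates at most one new boundary point, so the number grows additively.

**Theorem 9.** After removing at most $n+2n^3t$ points in total, the boundaries $\partial V_1^t,\dots,\partial V_n^t$ split into chains of length at most $t$.

The algebraic degree of a chain may be very large, but a chain is easy to approximate. We cover the circle of directions by the two charts
$$e(\xi)=\pm\Big(\frac{1-\xi^2}{1+\xi^2},\frac{2\xi}{1+\xi^2}\Big),\qquad \xi\in[-1,1].$$

**Theorem 10.** For $t\ge1$ and each $i$, each chart splits into $O(n^3t^3\log(2M))$ intervals with the following property. On each interval, and for every $D$, the function $L_i^t(e(\xi))$ is within $2M\cdot2^{-D}$ of a polynomial in $\xi$ of degree at most $D$.

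### 4.2 A Polynomial-Time Algorithm

Theorems 6 and 10 together give our main result.

**Theorem 11.** There is a deterministic algorithm that takes distinct points $p_1,\dots,p_n\in\mathbb Q^2$ and rationals $M\ge1$ and $0<\epsilon<1$, all in binary. For each $i$, it outputs a piecewise polynomial function $f_i$ on the two charts that is everywhere within $\epsilon$ of the radial function of $Z_i\cap B(p_i,M)$. Its running time is polynomial in the bit length of the input.

**Remarks:** The running time is polynomial in $n$ and in the bit lengths of the coordinates, of $M$ and of $\epsilon$. The points need not be well separated.

To test whether a rational point $x$ lies in $Z_i$, take $M\ge|x-p_i|+2$ and compare $|x-p_i|$ with $f_i$ in the direction of $x$. The answer is correct unless $x$ is within $\epsilon$ of $\partial Z_i$. We do not claim an exact membership test.

The algorithm never identifies the chains. It fits polynomials on dyadic intervals and subdivides when a fit fails, so degenerate configurations need no special treatment. We have not tried to make the exponent practical.

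## 5 Related Work

Zone diagrams grew out of the distance trisector curve, which is the case of two points. Asano, Matoušek and Tokuyama [1] show that this curve is the graph of an analytic function, and evaluate it at $x$ in time polynomial in $\log((1+|x|)/\epsilon)$. In [2] they prove existence, uniqueness and convergence of the iteration for planar point sites. Theorem 11 gives polynomial-time approximation in that whole setting. Existence in more general spaces is studied in [9, 13].

Reem [12] describes computation as one of the main challenges concerning zone diagrams, and proves convergence of the iteration for general sites and a wide class of spaces. Imai et al. [6] study the corresponding iteration for distance $k$-sectors, where $k=3$ is the two-site zone diagram. They note that they have no rigorous bound on its speed, and they leave open the complexity as a function of precision. We do not treat $k\ge4$.

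The closest argument to ours is the uniqueness proof of Kawamura, Matoušek and Tokuyama [7]. The quantities $s$ and $\delta$, the passage to a nearest rival point, and the use of a cone inside a region all come from there. They apply these to the two limits of the iteration and obtain a contradiction, without a rate. We add a version for finite times, the trade-off in Lemma 4, and the recurrence argument for Theorem 6.

From Bhattacharjee and Chaudhuri [3] we take the notion of convergence in Corollary 7. Their regions resemble ours, and their tolerances also adapt to the local margin. We do not use their statistical theorems. Weighting a norm to obtain a contraction is classical [4].

Finally, covering a curve by analytic charts is in the spirit of Yomdin [15], and adaptive piecewise polynomial fitting is standard in numerical analysis [11]. The point of Theorem 10 is that the number of charts is polynomial in the number of rounds.

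## A Results Used from the Literature

**Existence and uniqueness** [7, Theorem 1.1]. Finitely many nonempty closed sites in Euclidean $\mathbb R^d$, at pairwise positive distance, have exactly one zone diagram.

**Real algebra** [5, 14]. A first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and in the degrees and coefficient bit lengths of its rational polynomials.

**Linear programming** [8]. In polynomial time, one can decide whether a rational system of linear inequalities is feasible and, if so, find a rational solution.

**Markov's inequality.** A real polynomial $f$ of degree at most $D$ satisfies $\max_J|f'|\le(2D^2/|J|)\max_J|f|$ on any compact interval $J$.

**Holomorphic differential equations.** Suppose $G$ is holomorphic near the closed polydisc $\|y-y_0\|_\infty\le\varrho$, and $\|G\|_\infty\le A$ on it. Then $y'=G(y)$, $y(\varphi_0)=y_0$ has a unique holomorphic solution on $|\varphi-\varphi_0|<\varrho/A$, and this solution stays in the polydisc.

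## B Proofs

**Notation:** We write $z_+=\max(z,0)$, and $u^\perp$ for the counterclockwise rotation of $u\in\mathbb R^2$ by a right angle. All constants in $O(\cdot)$ are absolute.

### B.1 Proof of Lemma 2

If $R$ contains the sites, then $F(R)_j$ contains $P_j$ and lies in the Voronoi cell of $P_j$. The same holds for $R_j^0$. For $y$ in that cell and $p\in P_i$ with $i\ne j$,
$$4\le|p-y|+\operatorname{dist}(y,P_j)\le2|p-y|.$$
This gives the distance bound. It also shows that $B(p,1)$ lies in the region of $p$ against any tuple contained in the Voronoi cells. In particular, $V_p^0$ lies in every $V_p^t$ and in $W_p$.

Let $W_i=\bigcup_{p\in P_i}W_p=\{x\in Z_i:\operatorname{dist}(x,P_i)\le M\}$. We claim that $V_p(W)=W_p$. The inclusion $\supseteq$ holds because $W\subseteq Z$.

For the converse, suppose a ray from $p\in P_i$ leaves $W_p$ at a point $a$ with $|a-p|<M$. Then $|a-y|=|a-p|$ for some $y\in Z_j$ with $j\ne i$. As $a\in Z_i$, we have $\operatorname{dist}(y,P_j)\le|y-a|<M$, so $y\in W_j$. Points of the ray beyond $a$ are strictly closer to $y$ than to $p$, and so lie outside $V_p(W)$. This proves the claim.

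The nesting now follows by applying the order-reversing map repeatedly to $V_p^0\subseteq V_p^2$ and $V_p^0\subseteq W_p$.

Finally, $F^2(R)$ and $F^3(R)$ contain $R^0$ by the first paragraph. Hence $R^0\subseteq F^3(R)\subseteq R^1$, and we apply $F^t$. ∎

### B.2 Proof of Lemma 4

Let $(t,p,b)$ be a witness with $t\ge2$ and $p\in P_i$. Write $b=p+se$ and $a=p+\ell e$, so that $1\le\ell=s-\delta<M$.

By (1), the distance from $a$ to $Y_i(O^{t-1})$ is exactly $\ell$. Choose a nearest point $b'$, and a point $p'$ of another site with $b'\in O_{p'}^{t-1}$. Put
$$v=(b'-a)/\ell,\qquad c=-e\cdot v .$$
We call $(t-1,p',b')$ the **predecessor** of $(t,p,b)$.

**Lemma 12.** The predecessor is a witness. Its margin $s'$, gap $\delta'$ and direction $e'=(b'-p')/s'$ satisfy
$$\frac{\delta'}{\delta}\ge\frac{(1-c)\ell}{s}\ge\frac{s'^2}{2s^2}, \tag{4}$$
$$1-c\le\frac{\delta'}{\delta}\Big(-e'\cdot v+\frac{\delta+\delta'}{\ell}\Big). \tag{5}$$
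If $(t-2,p,b)$ has gap at most $3\delta/2$, then also
$$s-s'\ge\frac\delta2+\frac{(1+c\ell)_+^2}{8\ell}. \tag{6}$$

*Proof.* We have $|b'-p|^2=2\ell^2(1-c)$, so $c<1$ by Lemma 2. Since $b-b'=\delta e-\ell v$,
$$|b-b'|^2=s^2-2\delta\ell(1-c)<s^2 .$$
By (1), every point of $I_{p'}^{t-1}$ is at distance at least $s$ from $b$. Hence $b'\notin I_{p'}^{t-1}$, and the point $a'=b'-\delta'e'$ satisfies $|b-a'|\ge s$. It follows that
$$\delta'\ge s-|b-b'|\ge\frac{s^2-|b-b'|^2}{2s}=\frac{\delta\ell(1-c)}{s}.$$
Also by (1), $s'\le\operatorname{dist}(b',I_p^{t-2})\le|b'-p|$. Thus $(1-c)\ell/s=|b'-p|^2/(2\ell s)\ge s'^2/(2s^2)$, which completes (4).

Expanding $s^2\le|b-b'+\delta'e'|^2$ gives
$$2\delta\ell(1-c)\le2\delta'e'\cdot(\delta e-\ell v)+\delta'^2,$$
and this implies (5).

For (6), let $z=(1+c\ell)_+$ and $\lambda=z/(4\ell)\in[0,1/2]$. Put
$$y=(1-\lambda)a+\lambda(p+v)=a+\lambda(v-\ell e).$$
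The convex set $I_p^{t-2}$ contains $p+v$, and by assumption it contains a point within $\delta/2$ of $a$. So it contains a point within $\delta/2$ of $y$. Since $|v-\ell e|\le2\ell$,
$$|b'-y|^2\le\ell^2-2\lambda\ell z+4\lambda^2\ell^2=\ell^2-z^2/4 .$$
Therefore $s'\le|b'-y|+\delta/2\le\ell-z^2/(8\ell)+\delta/2$, which is (6). ∎

*Proof of Lemma 4.* We use the predecessor. By (6), $s'\le s-\delta/2$, so $\gamma>0$.

If $\gamma>1/64$, then (4) gives $\log(\delta'/\delta)\ge-2\gamma-\log2$. This suffices, because $1/(2s)+\log2<5/4<10\sqrt\gamma$.

Suppose $\gamma\le1/64$. Since $s-s'\le s\gamma$, (6) gives $\delta\le2s\gamma$, and hence $\ell\ge31s/32$. It also gives $(1+c\ell)_+\le\sqrt{8\ell s\gamma}\le3\ell\sqrt\gamma$. So
$$\delta/s\le2\gamma,\qquad c\le3\sqrt\gamma-1/s. \tag{7}$$
By (4),
$$\delta'/\delta\ge(1+1/s-3\sqrt\gamma)(1-2\gamma)\ge(1+1/s)(1-4\sqrt\gamma).$$
We conclude using $\log(1+1/s)\ge1/(2s)$ and $\log(1-4\sqrt\gamma)\ge-8\sqrt\gamma$. ∎

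### B.3 Proofs of Theorem 5 and Corollary 7

*Proof of Theorem 5.* We use induction on $t$. For $t\le1$, the claim follows from $\delta<s$.

Let $t\ge2$. If $(t-2,p,b)$ has gap larger than $3\delta/2$, the claim follows from the induction hypothesis and $\frac23e^{1/3}<1$.

Otherwise we apply Lemma 4. If $\gamma\le1$, then $10\sqrt\gamma\le1/(4s)+100s\gamma$ and $s\gamma\le2(s-s')$. If $\gamma>1$, then $10\sqrt\gamma+2\gamma\le12\gamma\le12(s-s')$, because $s'>1$. In both cases,
$$10\sqrt\gamma+2\gamma\le\frac1{4s}+204(s-s').$$
By the induction hypothesis and $s'<s$,
$$\log\delta\le\log\delta'+204(s-s')-\frac1{4s}\le204s-\frac{t-1}{6s'}-\frac1{4s}\le204s-\frac t{6s}.\qquad∎$$

*Proof of Corollary 7.* Put $r=\Delta_p/(1-\kappa)$. Suppose that $x=p+\lambda e$, with $\lambda\ge0$ and $|e|=1$, lies in the given set but not in $I_p^t$. Then $\lambda>1$. From $\lambda\le\kappa(\lambda+\Delta_p)$ we get $\lambda\le r-\Delta_p$.

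Also $\operatorname{dist}(x,Y_i(Z))\ge\lambda/\kappa\ge\lambda+1-\kappa$. Hence $b=x+\frac{1-\kappa}2e$ lies in $W_p\subseteq O_p^t$. This gives a witness with margin at most $r$ and gap larger than $(1-\kappa)/2\ge2/r>e^{-r}$. But $t\ge1230r^2$, so Theorem 5 bounds the gap by $e^{-r}$, a contradiction. ∎

### B.4 Proof of Theorem 6

Let $\tau>0$ be a sufficiently small absolute constant. Set
$$N=n\lceil2\pi/\sqrt\tau\rceil^2+2,\qquad \mu=100N/\tau .$$
The **potential** of a witness is $\Phi=\log\delta-\mu\log s$. It is always negative, since $\delta<s$ and $s>1$.

**Lemma 13.** If a witness at time $t\ge N+1$ has potential $\Phi_0$, then some witness at a time in $[t-N-1,t-1]$ has potential at least $\Phi_0+\tau$.

*Proof.* Suppose not. Starting from the given witness, take successive predecessors $(t-k,p_k,b_k)$ for $0\le k\le N$. In this proof, subscripts refer to positions in this sequence. In particular, $v_k=(b_{k+1}-a_k)/\ell_k$ and $\gamma_k=\log(s_k/s_{k+1})$. We will show that the sequence turns by nearly a right angle at each step, and that this is impossible for $N$ steps.

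*Step 1: the potential is nearly constant.* We show by induction that $\Phi_k\ge\Phi_0-k\tau/N$. Given this for some $k<N$, our supposition implies that
$$(t',p_k,b_k)\text{ has gap at most }e^{2\tau}\delta_k\le\tfrac32\delta_k\qquad\text{for }t-N-1\le t'\le t-k. \tag{8}$$
So (6) and the inequality of Lemma 4 hold for the predecessor. Using $10\sqrt\gamma\le\mu\gamma/4+100/\mu$, we get
$$\Phi_{k+1}-\Phi_k\ge(\mu-2)\gamma_k-10\sqrt{\gamma_k}\ge\frac{\mu\gamma_k}4-\frac\tau N. \tag{9}$$
This completes the induction.

All the $\Phi_k$ thus lie within $\tau$ of $\Phi_0$, and the margins decrease. Consequently, for $j<k$,
$$s_j-s_k\ge\delta_j/2,\qquad \delta_k\le e^{2\tau}\delta_j. \tag{10}$$

*Step 2: the angles are nearly determined.* Let $k<N$. By (9), $\gamma_k\le12\tau/\mu\le\tau^2$. So (7) gives $\delta_k/s_k\le2\tau^2$ and $c_k\le3\tau$.

By (4) and (10), $(1-c_k)(1-2\tau^2)\le e^{2\tau}$, and hence $c_k\ge-O(\tau)$. By (5) and (10), $-e_{k+1}\cdot v_k\ge1-O(\tau)$. In summary,
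$$|e_k\cdot v_k|=O(\tau),\qquad |e_{k+1}+v_k|=O(\sqrt\tau). \tag{11}$$

*Step 3: a repetition gives a contradiction.* Divide the unit circle into $\lceil2\pi/\sqrt\tau\rceil$ equal arcs. By the pigeonhole principle, there are $1\le j<k\le N-1$ with
$$p_j=p_k=:p,\qquad |e_j-e_k|\le\sqrt\tau,\qquad |v_j-v_k|\le\sqrt\tau .$$
Let $z=b_j-b_k$, which is nonzero by (10), and let $E=\sqrt\tau\,|z|$.

The point $b_k$ is the nearest point to $a_{k-1}$ in the convex set $O_p^{t-k}$. This set contains $O_p^{t-j}$, and hence $b_j$. Therefore $z\cdot v_{k-1}\ge0$, and (11) gives $z\cdot e_k\le O(E)$. On the other hand,
$$0<s_j-s_k=z\cdot\frac{s_je_j+s_ke_k}{s_j+s_k}=z\cdot e_k+O(E).$$
Together with (10), this shows that
$$|z\cdot e_k|=O(E),\qquad \delta_j=O(E),\qquad\delta_k=O(E). \tag{12}$$

For $m\in\{j,k\}$, every point of $I_p^{t-m}$ is at least as close to $p$ as to $b_{m+1}$. The point $a_m$ is equidistant from them, and $b_{m+1}-p=\ell_m(e_m+v_m)$. Hence
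$$(y-a_m)\cdot(e_m+v_m)\le0\qquad\text{for all }y\in I_p^{t-m}.$$
First take $m=j$ and $y=a_k\in I_p^{t-k}\subseteq I_p^{t-j}$. By (12), this gives $z\cdot(e_k+v_k)\ge-O(E)$. Next take $m=k$ and a point $y\in I_p^{t-k}$ within $\frac32\delta_j$ of $b_j$, which exists by (8). This gives $z\cdot(e_k+v_k)\le O(E)$.

So both $|z\cdot e_k|$ and $|z\cdot v_k|$ are $O(E)$. By (11), $e_k$ and $v_k$ form a nearly orthonormal basis of the plane. Thus $|z|=O(\sqrt\tau\,|z|)$, which is false for small enough $\tau$. ∎

*Proof of Theorem 6.* Starting from a witness at time $t$, we can apply Lemma 13 at least $\lfloor t/(N+1)\rfloor$ times. The final potential is negative, so the initial one is at most $\tau-\tau t/(N+1)$. Since $N$ and $\mu$ are $O(n)$ and $e^\tau\le2$, the theorem follows. ∎

### B.5 Proof of Theorem 9

The bodies $V_1^t,\dots,V_n^t$ are pairwise disjoint. This is clear for $t=0$. For $t\ge1$, the inclusion $B(p_j,1)\subseteq V_j^{t-1}$ gives $|x-p_i|\le|x-p_j|-1$ for all $x\in V_i^t$ and $j\neq i$.

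Fix $i$ and $t$. Put $y^*=2(y-p_i)/|y-p_i|^2$, and for $j\ne i$ put $h_j(e)=\max_{y\in V_j^t}e\cdot y^*$. For $\lambda\ge0$, the inequality $\lambda\le|p_i+\lambda e-y|$ is equivalent to $\lambda\,e\cdot y^*\le1$. Hence
$$\frac1{L_i^{t+1}(e)}=\max\Big(\frac1M,\ \max_{j\ne i}h_j(e)\Big). \tag{13}$$

**Lemma 14.** There is a nonempty set of at most $n^2$ directions, called **cuts**, with the following property. On each open arc between consecutive cuts, either $L_i^{t+1}=M$ throughout, or $L_i^{t+1}=1/h_j<M$ throughout for one fixed $j$.

*Proof.* The set $\{h_j>1/M\}$ is the union of the arcs $\{e:e\cdot y^*>1/M\}$ over the convex set $\{y\in V_j^t:|y-p_i|<2M\}$. Each arc contains the direction of $y-p_i$, and these directions form a connected set. So $\{h_j>1/M\}$ is connected, and has at most two endpoints.

Next let $j\ne l$. Suppose that $h_j-h_l$ has strict signs $+,-,+,-$ at directions $e_1,\dots,e_4$ in cyclic order. The sets $A=(V_j^t)^*$ and $A'=(V_l^t)^*$ are compact, disjoint and path connected. Choose $y_m$ maximizing $e_m\cdot y$ over $A\cup A'$. Then $y_1,y_3\in A$ and $y_2,y_4\in A'$.

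The four open rays $y_m+\lambda e_m$, $\lambda>0$, lie outside $\operatorname{conv}(A\cup A')$. They are pairwise disjoint, since $y_m$ is the nearest point of the hull to every point of its ray. Join rays 1 and 3 through $A$, and rays 2 and 4 through $A'$. Inside a large disc, this gives two disjoint paths whose endpoints alternate on the boundary, which is impossible.

So the circle splits into at most two arcs, on each of which $h_j\ge h_l$ throughout or $h_j\le h_l$ throughout. We take as cuts all the endpoints found above and one arbitrary direction. There are at most $2(n-1)+(n-1)(n-2)+1\le n^2$ of them. ∎

Consider a direction $e$ in an arc of the second kind. Let $L=L_i^{t+1}(e)$ and $x=p_i+Le$. Let $y$ be the nearest point of $V_j^t$ to $x$, so that $|x-y|=L$, and let $u=(x-y)/L$. Define
$$\pi(i,e)=(y,u).$$
This is a contact element of $V_j^t$, and it depends continuously on $e$ along the arc.

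Near $x$, the body $V_i^{t+1}$ is given by $|\cdot-p_i|-\operatorname{dist}(\cdot,V_j^t)\le0$. This function is $C^1$, with gradient $e-u=(y-p_i)/L\neq0$ at $x$. So the outer normal at $x$ is unique and equals $(y-p_i)/|y-p_i|$. In particular, corners occur only at cuts.

**Lemma 15.** For fixed $t$, the map $\pi$ is injective, jointly in $i$ and $e$.

*Proof.* Suppose $\pi(i,e)=\pi(i',e')=(y,u)$, with radii $L\le L'$. Then
$$p_i\in B(y+Lu,L)\subseteq B(y+L'u,L').$$
So the interior of the second disc meets $B(p_i,1)\subseteq V_i^t$. The center of that disc lies in $V_{i'}^{t+1}$, at distance $L'$ from $p_{i'}$, and so its interior misses every rival of $p_{i'}$. Hence $i=i'$.

Now $|y+Lu-p_i|=L$ determines $L=|y-p_i|^2/(2u\cdot(p_i-y))$. So $L=L'$ and $e=e'$. ∎

*Proof of Theorem 9.* At time $0$, mark one direction for each site. Given the marks at time $t$, let $E^t$ consist of the contact elements $(x,u)$ for which $x$ lies in a marked direction and $u$ is an extreme outer normal at $x$. A marked corner contributes two elements, and any other mark contributes one.

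At time $t+1$, mark all cuts and all of $\pi^{-1}(E^t)$. Marks that are not cuts are not corners, so Lemmas 14 and 15 give
$$|E^{t+1}|\le|E^t|+2n^3 .$$
There are therefore at most $n+2n^3t$ marks at time $t$.

We show by induction that the arcs between consecutive marks are chains. Arcs at time $0$ and arcs of the cap are chains of length $0$.

Any other arc at time $t+1$ is mapped by $\pi$, continuously and injectively, into a connected set of contact elements of one body that avoids $E^t$. The contact elements of a planar convex body form a topological circle. Removing $E^t$ leaves the open fans of normals at marked corners, and the sets of elements along arcs between consecutive marks.

If the image lies in a fan, our arc is a chain of length $1$ with $r_0=0$. Otherwise it extends a chain of length at most $t$ by one step of the form (3). ∎

### B.6 Proof of Theorem 10

On a chain of length $0$, the radial function is constant. Fix a chain of length $k\ge1$, so that the radial function is $s_k$.

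**Lemma 16.** The interval of polar angles of the chain splits into $O(k^2\log(2M))$ pieces with the following property. If a piece has midpoint $\varphi_0$ and half-length $h$, then $s_k$ extends holomorphically to $|\varphi-\varphi_0|<10h$, where it is bounded in modulus by $2M$.

*Proof. Step 1: a differential equation.* Let $\theta_m$ be a continuous choice of the angle of $u_m$, and let $w_m=|x_{m-1}-q_m|$. By (3), $x_m-q_m=w_mu_m+s_mu_{m-1}$. Taking norms gives
$$u_m\cdot u_{m-1}=-\frac{w_m}{2s_m}\ne0 .$$
This determines $s_m$ analytically from $(x_{m-1},u_{m-1})$. By injectivity, $\theta_0$ is strictly monotone in $\varphi$. So the whole chain is a real analytic function of $\theta_0$, and we use primes for derivatives in $\theta_0$.

We have $x_0'\perp u_0$. Differentiating $|x_m-q_m|^2=|x_m-x_{m-1}|^2$ shows inductively that $x_m'\perp u_m$. Write
$$x_m'=(-1)^m\sigma_mu_m^\perp,\qquad \theta_m'=(-1)^m\alpha_m,$$
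so that $\sigma_0=r_0$ and $\alpha_0=1$.

Differentiate $x_{m-1}-q_m=w_mu_m$ and take components along $u_m^\perp$ and $u_m$. Differentiate $x_m=x_{m-1}+s_mu_{m-1}$ and take components along $u_{m-1}^\perp$ and $u_{m-1}$. This gives
$$\alpha_m=\frac{\sigma_{m-1}}{2s_m},\qquad \sigma_m=\frac{2s_m}{w_m}(\sigma_{m-1}+s_m\alpha_{m-1}), \tag{14}$$
$$w_m'=(-1)^{m-1}\sigma_{m-1}\sin(\theta_m-\theta_{m-1}),\qquad s_m'=(-1)^{m-1}\sigma_m\sin(\theta_m-\theta_{m-1}).$$
Moreover $\varphi'=(-1)^k\omega$, where $\omega=\sigma_kw_k/(2s_k^2)>0$.

Let $y$ be the vector of all $\theta_m$, $\log s_m$ and $\log w_m$. Using (14) to define $\alpha_m$ and $\sigma_m$ as functions of $y$, we obtain an autonomous equation $dy/d\varphi=G(y)$. Each component of $G$ is one of the nonnegative coefficients
$$\frac{\alpha_m}{\omega},\qquad\frac{\sigma_m/s_m}{\omega},\qquad\frac{\sigma_{m-1}/w_m}{\omega}, \tag{15}$$
multiplied by $\pm1$ or by $\pm\sin(\theta_m-\theta_{m-1})$. Let $\Lambda$ be the sum of these $3k+1$ coefficients.

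*Step 2: local extension.* By (14), each numerator in (15), and the denominator $\omega$, is a sum with nonnegative coefficients of monomials of degree at most $6k$ in the $s_j^{\pm1}$ and $w_j^{\pm1}$.

Let $\varrho=1/(20k)$, and perturb each coordinate of $y(\varphi_0)$ by a complex number of modulus at most $\varrho$. Each monomial is multiplied by a number within $e^{0.3}-1<0.35$ of $1$. By nonnegativity, so is each sum. Hence each coefficient in (15) changes by a factor of modulus between $0.48$ and $2.08$. The sines have modulus at most $\cosh(0.1)$.

So $G$ is holomorphic near this polydisc and is bounded on it by $3\Lambda_0$, where $\Lambda_0=\Lambda(\varphi_0)$. The solution extends to
$$|\varphi-\varphi_0|<\varrho/(3\Lambda_0) \tag{16}$$
and stays in the polydisc. On this disc $|s_k|\le2M$. At its real points belonging to the chain, $\Lambda\ge\Lambda_0/3$.

*Step 3: counting.* Since $(x_m,u_m)$ moves injectively along a circle or a convex boundary, $\int\alpha_m\,|d\theta_0|\le2\pi$.

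The part of a convex curve within distance $2^{j+1}$ of $q_m$ has length at most $2\pi\cdot2^{j+1}$. As $1\le s_m\le M$, summing over dyadic annuli gives
$$\int\frac{\sigma_m}{s_m}\,|d\theta_0|\le4\pi(1+\log_2M).$$
Finally, $\sigma_{m-1}/w_m\le\sigma_m/(2s_m)$ by (14). Hence $\int\Lambda\,d\varphi=O(k\log(2M))$.

Split the interval into $O(k^2\log(2M))$ pieces, each with $\int\Lambda\,d\varphi\le\varrho/100$, and apply Step 2 at the midpoint of a piece. Its half-length $h$ is less than $\varrho/(3\Lambda_0)$, since otherwise the integral would be at least $2\varrho/9$. It follows that $2h\Lambda_0/3\le\varrho/100$. So the radius in (16) exceeds $10h$. ∎

*Proof of Theorem 10.* Apply Lemma 16 to each chain from Theorem 9. Subdivide further, so that each piece lies in one chart and has $h\le1/10$. This preserves the property in Lemma 16 and leaves $O(n^3t^3\log(2M))$ pieces.

In a chart, $\varphi=2\arctan\xi$ up to a constant. Let $\xi_0$ correspond to the midpoint $\varphi_0$. Since $|d\xi/d\varphi|\le1$ on the chart, the piece lies within $h$ of $\xi_0$. On the complex disc $|\xi-\xi_0|\le2h$ we have $|d\varphi/d\xi|\le3$. So the radial function is holomorphic there and bounded by $2M$.

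By Cauchy's estimates, its Taylor polynomial of degree $D$ has error at most $2M\cdot2^{-D}$ on the piece. The bound extends to the endpoints by continuity. ∎

### B.7 Proof of Theorem 11

Scale the points and $M$ by four times a common denominator of the coordinates, keeping $\epsilon$ unchanged. The sites are then at distance at least $4$, and the input length grows polynomially. By Theorem 6 and (2), we can choose
$$T=O\big(n^2\log(2M)+n\log(1/\epsilon)\big)$$
so that $|L_i^T-L_i|\le\epsilon/2$. Put
$$\eta_t=\frac\epsilon2(30M^2)^{t-T},\qquad D=\lceil\log_2(2M/\eta_0)\rceil .$$
Both $D$ and the bit lengths of the $\eta_t$ are polynomial in the input length.

We maintain functions $f_i^t$ that are polynomials of degree at most $D$ on closed dyadic intervals covering the two charts. On each interval they satisfy
$$|f_i^t-L_i^t|\le\eta_t. \tag{17}$$
We start with $f_i^0=1$ and output $f_i^T$, scaled back.

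**One exact step.** Assume (17) at time $t<T$. Let $\tilde V_j$ be the union, over the pieces of $f_j^t$, of the points $p_j+\lambda e(\xi)$ with $0\le\lambda\le f_j^t(\xi)$. This set is compact and within Hausdorff distance $\eta_t\le1/2$ of $V_j^t$.

Let $g_i$ be the radial function of $V_{p_i}(\tilde V)$. It is given by (13) with $\tilde V_j$ in place of $V_j^t$, since that formula does not use convexity. Inversion satisfies
$$|y^*-\tilde y^*|=\frac{2|y-\tilde y|}{|y-p_i|\,|\tilde y-p_i|},$$
and all the points involved are at distance at least $1$ from $p_i$. So (13) gives
$$|g_i-L_i^{t+1}|\le\beta:=2M^2\eta_t. \tag{18}$$
By Lemma 2, $|y^*|\le1$ on $V_j^t$. So (13) also shows that $L_i^{t+1}(e(\xi))$ is $2M^2$-Lipschitz in $\xi$.

For $\lambda\ge0$, the statement $\lambda\le g_i(\xi)$ says that $\lambda\le M$ and that
$$\lambda^2\le|p_i+\lambda e(\xi)-p_j-\lambda'e(\xi')|^2$$
for all $j\ne i$, all pieces of $f_j^t$, all $\xi'$ in the piece and all $0\le\lambda'\le f_j^t(\xi')$. The same two quantified variables serve for every piece. After clearing denominators, this is a first-order formula with a fixed number of variables and degrees $O(D)$.

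**Compression.** For each site and chart, start with $J=[-1,1]$ and do the following.

1. Take $2D^2+1$ equally spaced points of $J$, including its endpoints. At each, compute $g_i$ to within $\beta$ by bisection on $[0,M]$, using the decision procedure of Appendix A.
2. By linear programming, look for a polynomial $f$ of degree at most $D$ that is within $3\beta$ of all the computed values.
3. If one is found, use the decision procedure to test whether $|f-g_i|\le14\beta$ on all of $J$.
4. If the test passes, accept $f$ as the piece of $f_i^{t+1}$ on $J$. In all other cases, repeat the procedure on the two halves of $J$.

By (18), an accepted piece is within $15\beta=\eta_{t+1}$ of $L_i^{t+1}$. So (17) is preserved.

**Lemma 17.** If some real polynomial $f^*$ of degree at most $D$ is within $\beta$ of $L_i^{t+1}$ on $J$, then $J$ is accepted.

*Proof.* By (18), $f^*$ is feasible in step 2, so some $f$ is found. On the grid, $|f-f^*|\le6\beta$. Every point of $J$ is within $|J|/(4D^2)$ of the grid, so Markov's inequality gives
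$$\max_J|f-f^*|\le6\beta+\tfrac12\max_J|f-f^*| .$$
Hence $|f-f^*|\le12\beta$ on $J$, and so $|f-g_i|\le14\beta$ on $J$. ∎

**Running time.** Theorem 10 splits the chart into $Q=O(n^3T^3\log(2M))$ intervals. If $J$ lies inside one of them, Lemma 17 applies, because $2M\cdot2^{-D}\le\eta_0\le\beta$. So at most $Q$ dyadic intervals of each length are halved.

If $|J|\le\eta_0$, Lemma 17 applies with a constant $f^*$, by the Lipschitz bound. The procedure therefore examines $O(Q\log(4/\eta_0))$ intervals for each site, chart and round.

The data of each linear program are grid points and bisection values. Their bit lengths are bounded by a polynomial in the input length, independently of the coefficients found in earlier rounds. Hence all coefficients have polynomial bit length. Every sentence that we decide thus has a fixed number of variables, and polynomial length, degree and coefficient size. The total running time is polynomial.

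Finally, $|f_i^T-L_i|\le\eta_T+\epsilon/2=\epsilon$. ∎
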